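# A Packing Law for the Global Optimum of Variational Inference in Bayesian Neural Networks with Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian neural network with latent variables (BNN+LV) represents non-Gaussian noise through a random input, and is usually trained by Gaussian variational inference. We study what this training returns when data, capacity and optimization are unlimited. The exact posterior predictive is consistent. In contrast, the global optimum of the evidence lower bound (ELBO) is inconsistent for an open dense set of bounded noise laws, in every latent dimension. When the output falls on widely separated branches, we identify the limiting error. The optimal network arranges the branches along a single latent direction, and their predicted probabilities solve a packing problem on the real line. The solution does not depend on the latent dimension, on the shapes or positions of the branches, or on the number of importance samples. An outcome of probability 10% can be predicted at 0.4%, and an arbitrarily rare one at 2%. We derive the corresponding law for noise-constrained inference. Exact constraints restore the true probabilities, but no fixed penalty strength does.

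## 1 Introduction

Risk-sensitive decisions depend on the probabilities of distinct outcomes, such as whether a treatment works or a controller fails. BNN+LVs (Wright, 1999; Depeweg et al., 2018) are designed to learn such distributions. They assume

$$W\sim p(W),\qquad z_n\sim \mathcal N(0,\sigma_z^2I),\qquad y_n\sim\mathcal N\big(f_W(x_n,z_n),\sigma_\epsilon^2I\big).$$

Yacoby, Pan and Doshi-Velez (2022) proved that the mode of the joint posterior over weights and latent inputs is asymptotically biased. They observed similar failures in mean-field variational inference. Their remedy, Noise Constrained Approximate Inference (NCAI), requires the inferred latent input to be independent of $x$ and distributed as its prior.

Three questions remained. They left the consistency of the exact posterior predictive open. They conjectured that a loose ELBO fails at its *global* optimum, with their Bimodal benchmark as the leading example. Their evidence for NCAI was experimental.

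The difficulty is non-identifiability. Many networks generate the same data distribution, and some have far more Gaussian posteriors than others. Showing that the true network has a poor ELBO therefore says little about the predictions of the best one. Our results allow the optimizer every measurable network and every latent dimension.

**A. (Consistency) The exact posterior predictive is consistent, and the global optimum of the ELBO is generically inconsistent.** The failure occurs at every noise level, for an open dense set of bounded noise laws. This set contains every such law with disconnected support (Theorems 1 and 2).

**B. (Packing Law) For separated branches, we determine the limiting predictions.** This is our main result (Theorem 3). It covers diagonal and full covariances, and importance-weighted bounds with any fixed number of samples. It also applies to variational autoencoders (VAEs), which are the case without $x$.

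**C. (Method) We determine how much of this error NCAI removes.** Exact constraints remove it, and a penalty of strength $\lambda$ reduces it to $O(1/\lambda)$ in KL divergence. However, for each fixed $\lambda$, the rarer of two branches, of small probability $w$, is predicted with probability $\exp(-(1+o(1))/(2(1+\lambda)w))$. Either penalty used alone can leave the error unchanged (Theorem 5).

## 2 Related Work

**Global optima of the ELBO.** Yacoby et al. (2020) give conditions under which an optimal VAE misestimates the data distribution. One condition is that no alternative decoder fits well with simpler posteriors, and they examine it empirically. Our proofs control all alternative decoders.

Dai and Wipf (2019) show that Gaussian VAEs can recover a positive density as the decoder variance tends to zero. We keep that variance fixed, at its true value when the model is well specified. Rezende and Viola (2018) use the fact that an optimal decoder is a conditional mean, as we do. They show that *unrestricted* encoders give each training point the correct prior probability.

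**Latent geometry of separated classes.** The closest work to Theorem 3 is Kalinin (2026), who studies a reduced model with one aggregate latent distribution per class. In that model the two-class optimum does not depend on the latent dimension, and each class sits a common number of its own widths from the boundary. That work also examines class frequencies and multiclass packings. We claim no priority for this balance between width and position in the two-class case. Our contribution is a limit theorem for the full objective, with any number of branches, together with its importance-weighted and noise-constrained versions.

**Generators with bounded slope.** Gaussian isoperimetry forces a Lipschitz generator to place mass between modes (Tanielian et al., 2020; Salmona et al., 2022). Issenhuth et al. (2023) show that simplicial partitions nearly minimize this mass. Kumar and Poole (2020) argue that the ELBO implicitly regularizes the decoder's Jacobian. Theorem 2 uses the isoperimetric idea, but derives the required regularity from optimality. Theorem 3 shows that the ELBO selects parallel slabs, not simplicial partitions.

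**Modified objectives and asymptotics.** The importance-weighted bound is due to Burda et al. (2016). Penalties on the aggregated posterior appear in Zhao et al. (2017). Tolstikhin et al. (2018) use the fact that reconstruction error controls generation error when the aggregated posterior equals the prior. Theorem 1 follows the view of variational inference as M-estimation (Westling and McCormick, 2019), and its proof uses standard tools.

## 3 Background and Notation

**The model.** We rescale so that $\sigma_z=\sigma_\epsilon=1$, with $z\in\mathbb R^d$ and $y\in\mathbb R^L$. We write $\gamma$ for the standard Gaussian law or density in any dimension, $\Phi$ for the normal distribution function, and $\kappa(q)=\mathrm{KL}(q\|\gamma)$.

At a fixed input $x$, a network is a *decoder* $f:\mathbb R^d\to\mathbb R^L$. Its *noise law* $G_f$ is the law of $f(z)$ for $z\sim\gamma$. Its predictive law is $G_f*\mathcal N(0,I)$. The true law of $y$ given $x$ is $P_x$.

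**The objective.** For a Gaussian $q$ and independent $z_1,\dots,z_S\sim q$, let

$$\ell_f(y,q)=-\mathbb E\log\frac1S\sum_{i=1}^S e^{-|y-f(z_i)|^2/2}\,\frac{\gamma(z_i)}{q(z_i)} .$$

For $S=1$ this is $\frac12\mathbb E_q|y-f(z)|^2+\kappa(q)$, the negative ELBO up to a constant. Theorems 2, 3 and 5 hold whether $q$ ranges over diagonal Gaussians or over all nondegenerate Gaussians.

Each observation in a BNN+LV has its own variational parameters. We therefore define an *encoder* for a data law $P$ as any joint law of $(y,q)$ with $y\sim P$. Its aggregated posterior is $\bar q=\mathbb E q$. The population objective is

$$\mathbb E\,\ell_f(y,q)+\lambda\,\mathrm{KL}(\bar q\|\gamma),\tag{1}$$

where the last term is omitted if $\lambda=0$. Let $V(P)$ be the infimum of (1) over all measurable decoders and all encoders. A decoder is *$\delta$-optimal* if the infimum of (1) over its encoders is at most $V(P)+\delta$.

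**Noise constraints.** The NCAI Lagrangian adds $\lambda_1I(x;z)+\lambda_2\mathrm{KL}(q(z)\|\gamma)$ to the negative ELBO. The chain rule gives

$$I(x;z)+\mathrm{KL}(q(z)\|\gamma)=\mathbb E_x\mathrm{KL}(q(z|x)\|\gamma).\tag{2}$$

So for $\lambda_1=\lambda_2=\lambda$, population NCAI minimizes (1) separately at each $x$. Ordinary variational inference is the case $S=1$, $\lambda=0$.

## 4 Asymptotic Bias of the Global Optimum of the ELBO

In this section $S=1$ and $\lambda=0$.

### 4.1 The Large-Sample Limit

We first show that (1) describes an actual BNN+LV, including its posterior over weights.

**Theorem 1 (Limits of Exact and Mean-Field Inference).** *Let the data be $N$ independent draws with bounded inputs and $y\sim\mathcal N(f^*(x,z),I)$, where $z\sim\gamma$ is independent of $x$ and $f^*$ is bounded and measurable. Fix $d$. Fit a one-hidden-layer LeakyReLU network of width $H_N$ with prior $\mathcal N(0,\sigma_w^2I)$, where $H_N\to\infty$ and $H_N\log N=o(N)$.*

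*(a) The total variation distance between the exact posterior predictive and $P_x$, averaged over $x$, tends to zero in probability.*

*(b) Let $\Pi_N$ be the weight factor of a mean-field Gaussian approximation whose ELBO is within $o(N)$ of the supremum. For every $\delta>0$,*

$$(\Pi_N\otimes p_x)\{(W,x): f_W(x,\cdot)\text{ is not }\delta\text{-optimal for }P_x\}\to0\quad\text{in probability.}$$

The proof is in Appendix B. Part (a) shows that the failures below come from the approximation, and not from the model or its prior.

### 4.2 Inconsistency at Every Noise Level

Let $\mathcal P_R$ be the set of laws on the closed ball of radius $R$, with the Prokhorov metric.

**Theorem 2 (Generic Inconsistency).** *Let $G^0\in\mathcal P_R$ have disconnected support. There is $\delta>0$ such that, for every $G\in\mathcal P_R$ and every $d$, each $\delta$-optimal decoder for $G*\mathcal N(0,I)$ has $G_f$ at distance at least $\delta$ from $G^0$.*

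*If $G$ has finite support and at least two atoms, there is $\delta>0$, independent of $d$, such that each $\delta$-optimal decoder places mass at least $\delta$ at distance at least $\delta$ from all the atoms.*

The proof is in Appendix C. The first statement gives an error of at least $\delta/2$ for every $G$ within $\delta/2$ of $G^0$. Finitely supported laws with at least two atoms are dense in $\mathcal P_R$. Inference therefore fails on an open dense set.

The second statement survives averaging over $W$. Moreover, convergence of predictive laws implies convergence of noise laws, by characteristic functions. With Theorem 1(b), this shows that the variational posterior predictive is inconsistent for the two-valued function that defines the Bimodal benchmark. Mass off the two branches persists at the global optimum, as Yacoby et al. (2022) conjectured.

## 5 Effect of the Variational Family on Branch Probabilities

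Fix $K\ge2$ distinct points $a_k\in\mathbb R^L$, probabilities $w_k>0$, and laws $\nu_k$ with finite second moments. Let $P^\Delta$ be the law of

$$y=\Delta a_k+\eta,\qquad k\sim w,\quad \eta\sim\nu_k .$$

If each $\nu_k$ is a bounded law convolved with $\mathcal N(0,I)$, the model is well specified and Theorem 1 applies. Let $\hat w_k$ be the predictive probability that the nearest center to the output is $\Delta a_k$. A correct predictive law has $\hat w\to w$ as $\Delta\to\infty$.

**Layouts.** A *layout* is a family $U=(U_1,\dots,U_K)$ of disjoint nonempty open subsets of $\mathbb R$. Put $\rho_k(m)=\operatorname{dist}(m,\mathbb R\setminus U_k)$ and define

$$J_0(U)=-\sum_kw_k\log\max_m\big(\rho_k(m)e^{-m^2/2}\big).$$

For $\lambda>0$, define

$$J_\lambda(U)=\lambda\sum_kw_k\log\frac{w_k}{Z_k},\qquad Z_k=\int\big(\rho_k(m)e^{-m^2/2}\big)^{1/\lambda}\,\gamma(dm).$$

**Theorem 3 (Packing Law).** *Fix $S\ge1$ and $\lambda\in[0,\infty)$. Let $\Delta\to\infty$, with $d\geq1$ depending arbitrarily on $\Delta$. Put $A=2\sqrt{(\log\Delta)/S}$ and $b_S=\mathbb E\log(S^{-1}\sum_{i\le S}e^{\xi_i^2/2})$, where the $\xi_i$ are independent standard normals.*

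*(a) $J_\lambda$ has a minimizer, and*

$$V(P^\Delta)=\log A-b_S+\min J_\lambda+o(1).$$

*(b) Every sequence of $o(1)$-optimal decoders has a subsequence for which there are a minimizer $U$ and unit vectors $v=v_\Delta$ with*

$$\gamma\{z: v\cdot z\in U_k,\ |f(z)/\Delta-a_k|>\delta\}\to0\qquad\text{for all }k\text{ and }\delta>0 .$$

*(c) The possible limit points of $\hat w$ are exactly the probability vectors that satisfy $\hat w_k\ge\gamma(U_k)$ for all $k$, for some minimizer $U$. If $\lambda>0$, every minimizer has $\sum_k\gamma(U_k)=1$, so these are equalities.*

*For $S=1$ and $\lambda=0$, parts (b) and (c) also hold when $q$ ranges over mixtures of a fixed number of Gaussians.*

The proof is in Appendix D. The predicted probabilities depend only on $w$ and $\lambda$. More importance samples improve the value of the bound, but leave the limiting predictions unchanged.

**Why one direction suffices.** A sample decoded to the wrong branch costs order $\Delta^2$. Each Gaussian must therefore stay about $A$ standard deviations from the other branches. One centered at $m$, with room $r$, has standard deviation $r/A$ and costs about $\log A+m^2/2-\log r$. Every thin direction costs $\log A$, so each Gaussian uses only one. Gaussians that are thin in only one direction cross unless they are parallel.

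The bias arises because the ELBO rewards the *length* of a branch's interval, while prediction uses its *Gaussian measure*.

**The ordinary ELBO.** A layout minimizes $J_0$ exactly when its sets contain intervals $(m_k-r_k,m_k+r_k)$ that solve

$$\min\ \sum_kw_k\Big(\frac{m_k^2}{2}-\log r_k\Big)\quad\text{subject to}\quad|m_j-m_k|\ge r_j+r_k\ \ (j\ne k).\tag{3}$$

**Corollary 4 (Rare Branches Can Be Erased or Inflated).** *Let $\lambda=0$.*

*(a) For probabilities $(w,1-w)$, put $h=1/\sqrt{w(1-w)}$. The possible limits of $\hat w_1$ form the interval with endpoints*

$$\Phi\big(-(1-2w)h\big)\pm\Phi(-h).$$

*(b) For probabilities $(\frac{1-w}2,\frac{1-w}2,w)$, every limit of $\hat w_3$ is at least $\Phi(2\sqrt2)-\Phi(2)-o(1)$ as $w\to0$. This constant exceeds $0.02$.*

The proof is in Appendix E. Part (a) gives the following values.

| True probability | Limiting predicted probability |
|---|---|
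| 0.25 | 0.114 to 0.135 |
| 0.10 | 0.0034 to 0.0043 |
| 0.05 | $1.6\times10^{-5}$ to $2.0\times10^{-5}$ |

The range reflects the outer tails of the latent line, which an $o(1)$-optimal decoder may assign freely.

**The global optimum violates the modeling assumptions.** Step 1 of Appendix D.2 shows that the region decoded to branch $k$ has limiting $\bar q$-probability $w_k$. If $\hat w$ has a different limit, then $\bar q$ stays away from $\gamma$ in total variation. By (2), the inferred latent input must then depend on $x$ or fail to follow its prior.

## 6 Mitigating the Bias with Noise Constraints

**Theorem 5 (What Noise Constraints Achieve).** *Consider $P^\Delta$ with $S=1$, $o(1)$-optimal solutions, and $\Delta\to\infty$.*

*(a) Under the exact constraint $\bar q=\gamma$, we have $\hat w\to w$.*

*(b) For $\lambda>0$, every limit of $\hat w$ satisfies $\mathrm{KL}(w\|\hat w)\le C/\lambda$, where $C$ depends only on $w$.*

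*(c) Fix $\lambda\ge0$ and take probabilities $(w,1-w)$. Every limit of $\hat w_1$ satisfies*

$$\hat w_1=\exp\Big(-\frac{1+o(1)}{2(1+\lambda)w}\Big)\qquad\text{as }w\to0 .$$

*(d) Suppose $x$ is atomless and $P_x=P^\Delta$ for all $x$. Suppose either that $\lambda_2=0$, or that $\lambda_1=0$ and $d\to\infty$. Then NCAI solutions are $o(1)$-optimal for the ordinary ELBO outside a set of inputs of vanishing probability.*

The proof is in Appendix E. Parts (a) and (d) support imposing both constraints. Part (c) shows that the penalty strength must grow as the outcomes of interest become rarer.

## 7 Discussion

**Better optimization cannot remove the bias.** The failures occur at the global optimum, in a well-specified model whose exact posterior predictive is consistent. For separated branches, they also survive extra latent dimensions, full covariances, and any fixed number of importance samples or mixture components.

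**Limitations and future work.** Theorem 2 covers an open dense set of bounded noise laws, not every non-Gaussian law. Theorem 3 gives no rate. Since $A$ grows like $\sqrt{\log\Delta}$, we expect slow convergence, and the table is not a forecast for moderate separation. The output variance is fixed, and sending it to zero first is a different limit. Our results on importance weighting and NCAI concern population objectives. For NCAI they use KL penalties, not the correlation and normality proxies used in practice.

## 8 Conclusion

Gaussian variational inference changes the distribution that a BNN+LV learns, even with unlimited data and capacity. For separated outcomes, the change is governed by a one-dimensional packing problem. The same analysis quantifies the effect of noise penalties, and shows that exact constraints restore the true outcome probabilities.

---

## Appendix A. Three Facts About Gaussians

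Outside Appendix B, the positive constants $c,C$ never depend on $d$.

**Lemma 6.** *Let $q=\mathcal N(\mu,\Sigma)$ and $\kappa=\kappa(q)$. Put $\mathrm{dev}(q)=|\mu|^2+\|\Sigma-I\|_F^2$, and let $\tau$ be the minimum of $1$ and the eigenvalues of $\Sigma$. Then, for every measurable $B$,*

$$\tau\ge e^{-1-2\kappa},\qquad \mathrm{dev}(q)\le8\kappa+16\kappa^2,\qquad\gamma(B)\le e^{\mathrm{dev}(q)/2}q(B)^{\tau/3}.$$

*Proof.* An eigenvalue $1+u$ contributes $\psi=\frac12(u-\log(1+u))$ to $\kappa$. This gives the first bound. Also $\psi\ge u^2/(4+4|u|)$, so $u^2\le8\psi+16\psi^2$. This gives the second.

Set $\alpha=\tau/2$. In an eigendirection with mean $m$ and variance $s=1+u$, direct integration gives

$$\log\int\gamma^{1+\alpha}q^{-\alpha}=\frac{\alpha\log s-\log(1+\alpha u/s)}2+\frac{\alpha(1+\alpha)m^2}{2(s+\alpha u)}\le\frac{\alpha(1+\alpha)(u^2+m^2)}{2(s+\alpha u)} .$$

Here we used $t/(1+t)\le\log(1+t)\le t$. Since $s+\alpha u\ge\tau/2$, the sum over directions is at most $(1+\alpha)\mathrm{dev}(q)/2$. Now apply Hölder's inequality to $\mathbb E_q[1_B\gamma/q]$ and use $\alpha/(1+\alpha)\ge\tau/3$. ∎

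**Lemma 7.** *Let $q_i=\mathcal N(\mu_i,\Sigma_i)$ for $i=0,1$, and let $t\ge\max\{1,\kappa(q_0)+\kappa(q_1)\}$. If $\int\min(q_0,q_1)<\frac12e^{-t^2/2-10t}$, then some unit vector $u$ satisfies*

$$|u\cdot(\mu_0-\mu_1)|\ge t\Big(\sqrt{u^\top\Sigma_0u}+\sqrt{u^\top\Sigma_1u}\Big).$$

*Proof.* By the separating hyperplane theorem, it suffices to show that the ellipsoids $\{z:(z-\mu_i)^\top\Sigma_i^{-1}(z-\mu_i)\le t^2\}$ are disjoint. Suppose both contain $z_0$.

Put $T^{-1}=(\Sigma_0^{-1}+\Sigma_1^{-1})/2$ and $p=\mathcal N(z_0,T)$. For $z=z_0+\zeta\sim p$,

$$\log\frac{p(z)}{q_i(z)}\le\frac{t^2}2+(z_0-\mu_i)^\top\Sigma_i^{-1}\zeta+\log\frac{\mathcal N(\zeta;0,T)}{\mathcal N(\zeta;0,\Sigma_i)} .$$

Since $T\preceq2\Sigma_i$, each linear term has variance at most $2t^2$. Its positive part thus has mean at most $t$.

The means of the two logarithmic terms sum to

$$\log\det\frac{\Sigma_0+\Sigma_1}2-\frac12\log\det(\Sigma_0\Sigma_1)\le\kappa(q_0)+\kappa(q_1)\le t,$$

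by $\log\det M\le\operatorname{tr}(M-I)$. The negative part of a log-likelihood ratio has mean at most $1$.

The four positive parts therefore have total mean at most $5t$. With $p$-probability at least $1/2$, their sum is at most $10t$. On that event $\min(q_0,q_1)\ge e^{-t^2/2-10t}p$, which contradicts the hypothesis. ∎

**Lemma 8.** *Let $q$ be Gaussian and $X_i=\log(q/\gamma)(z_i)$, with $z_1,\dots,z_S\sim q$ independent. Then $\mathbb E\min_iX_i\ge c\,\kappa(q)-C$, where the constants depend only on $S$.*

*Proof.* Write $\kappa=\mathbb EX_1$. Since $\mathbb Ee^{-X_1}=1$, we have $\Pr(X_1\le-t)\le e^{-t}$. Hence $\mathbb E\min_iX_i\ge\mathbb E\min_i(X_i)_+-S$.

A Gaussian polynomial of degree at most two satisfies $\|X\|_4\le3\|X\|_2$ (Janson, 1997, Chapter 5). The Paley–Zygmund inequality then gives $\Pr(|X_1|\ge\kappa/2)\ge1/144$. For $\kappa\ge12$, it follows that $\Pr(X_1\ge\kappa/2)\ge1/288$, and so $\mathbb E\min_i(X_i)_+\ge288^{-S}\kappa/2$. Smaller $\kappa$ are absorbed in $C$. ∎

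## Appendix B. Proof of Theorem 1

For $S=1$, write $\ell_f^*(y)=\inf_q\ell_f(y,q)\ge0$. Using the same $q$ at two points gives

$$\ell_f^*(y)\le2\ell_f^*(y')+|y-y'|^2.\tag{4}$$

We prove both parts together. In (b), $q$ ranges over diagonal Gaussians. In (a), let $q$ range over all laws, and let $\Pi_N$ be the exact posterior of $W$. Then $\ell_f^*$ is the negative log predictive density up to a constant, and

$$\mathbb E_{P_x}\ell_f^*-V(P_x)=\mathrm{KL}\big(P_x\,\|\,G_f*\mathcal N(0,I)\big).\tag{5}$$

Put $\bar V=\mathbb E_xV(P_x)$ and

$$F_N(\Pi)=\sum_n\mathbb E_{W\sim\Pi}\,\ell^*_{f_W(x_n,\cdot)}(y_n)+\mathrm{KL}(\Pi\|p(W)).$$

The exact posterior minimizes $F_N$. In (b), $F_N(\Pi_N)$ is at most the negative ELBO, after dropping its constant.

We use two bounds. The first holds with a constant independent of the width, and the second is the entropy inequality applied to $|z|^2/4$:

$$|f_W-f_{W'}|\le C(1+|W|+|W'|)\,|W-W'|\,(1+|z|),\qquad \mathbb E_q|z|^2\le4\kappa(q)+2d.\tag{6}$$

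**Step 1: $F_N(\Pi_N)\le N\bar V+o_P(N)$.** Fix $\delta>0$. We first find a bounded measurable $f(x,z)$ and a measurable encoder with mean loss at most $\bar V+\delta$. In (a), take $f^*$ and its exact posterior.

In (b), project a decoder onto the ball of radius $M$. This does not increase $\ell^*(y)$ for $|y|\le M$, and leaves it at most $2|y|^2$ otherwise. So bounded decoders suffice. If $f_j\to f$ boundedly and almost everywhere, then $\limsup\mathbb E\ell_{f_j}^*\le\mathbb E\ell_f^*$. Thus $V(P_x)$ is an infimum over one countable family of bounded decoders, which we take to contain $0$. At each $x$, choose the best member of a large finite subfamily. For bounded decoders, Gaussians with rational parameters suffice, so the encoder can also be chosen measurably.

One-hidden-layer networks with a bounded nonconstant activation are dense in $L^2$ of any finite measure (Hornik, 1991). A bounded ramp is a linear combination of LeakyReLU units. Approximating $f$ under the encoder's law of $(x,z)$ gives a fixed network $W^0$ with mean loss at most $\bar V+2\delta$.

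Pad $W^0$ with zeros and take $\Pi=\mathcal N(W^0,N^{-4}I)$. Its divergence from the prior is $O(H_N\log N)=o(N)$. By (6) and the law of large numbers, this $\Pi$ and the chosen encoder have total loss at most $N(\bar V+3\delta)+o_P(N)$. This proves the claim.

**Step 2: uniform convergence.** Step 1 gives $\mathrm{KL}(\Pi_N\|p(W))=O_P(N)$. The entropy inequality gives $\mathbb E_{\Pi_N}|W|^2=O_P(N)$, so $\Pi_N(|W|>N)\to0$.

Fix $M$. Only $q$ with $\kappa(q)\le M$ matter for $\ell^*\wedge M$. By (6), this function is $C_MN$-Lipschitz in $W$ on $\{|W|\le N\}$. An $N^{-2}$-net of that ball has logarithmic size $o(N)$. Hoeffding's inequality and a union bound now give

$$\mathbb E_{W\sim\Pi_N}\mathbb E_{x,y}[\ell^*\wedge M]\le\bar V+o_P(1).$$

**Step 3: removing the truncation.** Choose $R_1$ with $P_x(|y|\le R_1)\ge1/2$ for all $x$. Fix $(W,x)$.

If $\mathbb E_{P_x}[\ell^*\wedge M]\le M/16$, then some $y'$ with $|y'|\le R_1$ has $\ell^*(y')\le M/4$. By (4),

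$$\mathbb E_{P_x}(\ell^*-M)_+\le\sup_x\mathbb E_{P_x}\big((|y|+R_1)^2-M/2\big)_+=:\delta_M,$$

and $\delta_M\to0$. Otherwise, for large $M$, we have $\mathbb E_{P_x}[\ell^*\wedge M]\ge V(P_x)+1$. In both cases,

$$\min\{1,\mathbb E_{P_x}\ell^*-V(P_x)\}\le\mathbb E_{P_x}[\ell^*\wedge M]-V(P_x)+\delta_M .$$

So the mean of the left side over $(W,x)$ tends to zero in probability. This proves (b). Part (a) follows from (5), Pinsker's inequality and convexity of total variation. ∎

## Appendix C. Proof of Theorem 2

Suppose a sequence of $o(1)$-optimal decoders has $G_f\to G^0$, where $G$ and $d$ may vary along the sequence. Let $\mathcal K$ be the support of $G^0$.

**Step 1: we may assume $f$ takes values in $\mathcal K$.** Let $\tilde f(z)$ be a nearest point of $\mathcal K$ to $f(z)$. Then $|f-\tilde f|\to0$ in $\gamma$-probability.

Since $V\le\frac12\mathbb E|y|^2\le C$, averaging (4) over $y'$ gives $\ell_f^*(y)\le C(1+|y|^2)$. For $|y|\le M$, only Gaussians with $\kappa(q)\le C_M$ therefore matter. The inequality $q(B)\log(1/\gamma(B))\le\kappa(q)+\log2$ shows that $|f-\tilde f|\to0$ in $q$-probability, uniformly over these Gaussians.

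Since $\tilde f$ is bounded, it follows that $\ell^*_{\tilde f}(y)\le\ell^*_f(y)+o(1)$ uniformly on $|y|\le M$. Everywhere, $\ell^*_{\tilde f}(y)\le(|y|+R)^2/2$. So $\tilde f$ is $o(1)$-optimal, and we replace $f$ by it.

**Step 2: $f$ is close to a conditional mean.** Choose $q_y$ measurably with $\ell_f(y,q_y)\le\ell_f^*(y)+o(1)$, uniformly in $y$. Comparing with $q=\gamma$ and using $|f|\le R$ gives

$$\kappa(q_y)\le C(1+|y|).\tag{7}$$

Draw $y$ from the data and $z\sim q_y$, and let $g(z)=\mathbb E[y\mid z]$. Replacing $f$ by $g$ lowers the objective by $\frac12\mathbb E_{\bar q}|f-g|^2$, so this quantity tends to zero.

For any set $B$, some $y$ in a fixed ball has $q_y(B)\le2\bar q(B)$. Lemma 6 and (7) then give

$$\gamma(B)\le C\,\bar q(B)^c.\tag{8}$$

Hence $|f-g|\to0$ in $\gamma$-probability.

**Step 3: a gradient bound.** Let $\sigma_y(z)=\nabla_z\log(q_y/\gamma)(z)$. Under $q_y=\mathcal N(\mu,\Sigma)$, it has the law of $\mu+(\Sigma^{1/2}-\Sigma^{-1/2})\xi$ with $\xi\sim\gamma$. By Lemma 6 and (7), its $L^p$ norm is at most $C_pe^{C|y|}$. The data have Gaussian tails, so all joint moments of $y$ and $\sigma_y(z)$ are uniformly bounded.

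For each fixed $d$, the density $q_y$ and its gradient are bounded by a function exponential in $|y|$. We may therefore differentiate under the integral:

$$\nabla g(z)=\mathbb E\big[(y-g(z))\,\sigma_y(z)^\top\mid z\big].$$

All moments of $\|\nabla g\|_F$ under $\bar q$ are thus uniformly bounded. Applying (8) to its level sets gives $\mathbb E_\gamma\|\nabla g\|_F^2\le C$.

**Step 4: contradiction.** Split $\mathcal K$ into disjoint nonempty compact sets $\mathcal K_0,\mathcal K_1$. Choose $r>0$ and a smooth Lipschitz $\chi:\mathbb R^L\to[0,1]$ equal to $i$ on the $r$-neighborhood of $\mathcal K_i$.

The Gaussian $L^1$ Poincaré inequality states that $\mathbb E_\gamma|F-\mathbb E_\gamma F|\le\sqrt{\pi/2}\,\mathbb E_\gamma|\nabla F|$ (Pisier, 1986). It gives

$$\mathbb E_\gamma|\chi(g)-\mathbb E_\gamma\chi(g)|\le C\,\|\nabla g\|_{L^2(\gamma)}\,\gamma(|f-g|\ge r)^{1/2}\to0 .$$

But $\chi(g)$ converges in law to a Bernoulli variable with mean $G^0(\mathcal K_1)\in(0,1)$. This proves the first statement.

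**Finite support.** If the second statement fails, a sequence of $o(1)$-optimal noise laws converges to a law on the atoms. By the first statement, the limit is a point mass. By Step 1, a constant decoder is then $o(1)$-optimal. Its loss is at least $\frac12\operatorname{tr}\operatorname{Cov}(y)$.

However, $\operatorname{Cov}(y)$ has an eigenvalue $s>1$, with unit eigenvector $u$. The decoder $\mathbb Ey+\sqrt{s-1}\,z_1u$ has diagonal Gaussian posteriors. Its loss is $\frac12\operatorname{tr}\operatorname{Cov}(y)-\frac12(s-1-\log s)$, a contradiction. ∎

## Appendix D. Proof of Theorem 3

For a layout $U$ and probability measures $\omega_k$ on $U_k$, put

$$\mathcal E(U,\omega)=\sum_kw_k\int\Big(\frac{m^2}2-\log\rho_k(m)\Big)\omega_k(dm)+\lambda\,\mathrm{KL}\Big(\sum_kw_k\omega_k\,\Big\|\,\gamma\Big).$$

By disjointness, the divergence equals $\sum_kw_k(\log w_k+\mathrm{KL}(\omega_k\|\gamma))$. The Gibbs variational formula therefore gives

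$$J_\lambda(U)=\inf_\omega\mathcal E(U,\omega).\tag{9}$$

The infimum is approached by continuous densities with compact support in $U_k$. For $\lambda>0$, multiply the Gibbs densities by cutoffs. For $\lambda=0$, concentrate near the best points.

With $X_i$ as in Lemma 8, define $D(q)=-\mathbb E\log(S^{-1}\sum_ie^{-X_i})$. Jensen's inequality and Lemma 8 give

$$D(q)\ge\max\{0,c\kappa(q)-C\},\qquad \ell_f(y,q)\ge D(q)+\tfrac12\mathbb E\min_i|y-f(z_i)|^2.\tag{10}$$

Note that $e^{-SA^2/2}=\Delta^{-2}$.

### D.1 Upper Bound

Fix $U$, continuous compactly supported densities $\omega_k$, and numbers $\theta\in(0,1)$ and $\delta>0$. We use one latent coordinate and leave the others at the prior.

**Construction.** Quantize $\eta\sim\nu_k$ to finitely many values $\eta_{kj}$, with probabilities $p_{kj}>0$ and mean squared error at most $\delta$. Let $j_k(\cdot)$ have period $A^{-1/2}$ and equal $j$ on an interval occupying a fraction $p_{kj}$ of each period. Define

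$$f(z)=\Delta a_k+\eta_{k,j_k(z)}\qquad(z\in U_k).$$

Elsewhere, let $f$ take arbitrary values among the centers $\Delta a_k$.

For an observation with indices $(k,j)$, draw $m$ from $\omega_k$ conditioned on $j_k(m)=j$. Use $q=\mathcal N(m,s^2)$ with $s=\theta\rho_k(m)/A$. Since $\omega_k(j_k=j)\to p_{kj}$, the density of $m$ given $k$ is $(1+o(1))\omega_k$, uniformly.

**Divergence terms.** Writing $z_i=m+s\xi_i$, we have

$$X_i=-\log s+\frac{m^2}2-\frac{\xi_i^2}2+ms\xi_i+\frac{s^2\xi_i^2}2.\tag{11}$$

Thus $D(q)=\log(A/\theta)-b_S+m^2/2-\log\rho_k(m)+o(1)$.

On the support of $\omega_k$, the function $As$ is continuous and bounded away from zero and infinity. Hence $\bar q\to\sum_kw_k\omega_k$ pointwise, and $\bar q/\gamma$ is uniformly bounded. The penalty converges by bounded convergence.

**Reconstruction.** Put $Y_i=\frac12|y-f(z_i)|^2$. Then $\ell_f-D$ is the expectation of

$$\log\sum_ie^{-X_i}-\log\sum_ie^{-X_i-Y_i}.$$

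With probability tending to one, all samples lie in $U_k$ and have $j_k(z_i)=j$. The displayed quantity then equals $\frac12|\eta-\eta_{kj}|^2$.

On the complementary event, it is at most $\min_iY_i+\max_iX_i-\min_iX_i+\log S$. That event is independent of $\eta$ given $(k,j)$, and the range of the $X_i$ is bounded in $L^2$ by (11). If some sample lies in $U_k$, then $\min_iY_i\le C(1+|\eta|^2)$. All samples miss $U_k$ with probability at most $e^{-SA^2/(2\theta^2)}=o(\Delta^{-2})$, and then $\min_iY_i\le C(\Delta^2+|\eta|^2)$. So the complementary event contributes $o(1)$.

The objective is therefore at most $\log(A/\theta)-b_S+\mathcal E(U,\omega)+\delta/2+o(1)$. By (9),

$$\limsup\big(V(P^\Delta)-\log A+b_S\big)\le\inf J_\lambda.\tag{12}$$

### D.2 Lower Bound

Take a sequence of decoders and encoders whose objective is $V(P^\Delta)+o(1)$.

**Step 1: good observations.** Let $B_k=\{z:|f(z)-\Delta a_k|\le\Delta A^{-1/4}\}$. These sets are eventually disjoint. Call an observation *good* if $|\eta|\le\Delta A^{-1/4}/2$ and $\ell_f(y,q)\le A^{1/4}$.

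By (12) and Markov's inequality, observations that are not good have probability $O(A^{-1/4}\log A)$. For a good observation from branch $k$, (10) gives $q(B_k^c)^S\le8A^{3/4}\Delta^{-2}$. Its Gaussian therefore belongs to

$$\mathcal Q_k=\big\{q:\ q(B_k^c)\le Ae^{-A^2/2},\ \ \kappa(q)\le CA^{1/4}\big\}.$$

Each $\mathcal Q_k$ is eventually nonempty.

**Step 2: separation.** If $q\in\mathcal Q_k$ and $\tilde q\in\mathcal Q_j$ with $j\ne k$, then $\int\min(q,\tilde q)\le2Ae^{-A^2/2}$. Lemma 7 applies with $t=A-11$. It gives a unit vector $u$ with

$$|u\cdot(\mu-\tilde\mu)|\ge t\Big(\sqrt{u^\top\Sigma u}+\sqrt{u^\top\tilde\Sigma u}\Big).\tag{13}$$

**Step 3: the cost of one Gaussian.** For $q=\mathcal N(\mu,\Sigma)\in\mathcal Q_k$, let $s^2$ be the smallest eigenvalue and $v_q$ a corresponding unit eigenvector. Put $m=v_q\cdot\mu$ and $r=ts$. Then $q=\mathcal N(m,s^2)\otimes q'$, where $q'$ lives on $v_q^\perp$. Write $\kappa'=\kappa(q')$, which is zero if $d=1$.

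All means are $O(A^{1/8})$, so (13) gives $s=O(A^{-7/8})$. Each $X_i$ is the sum of (11) and an independent term $X_i'$ from $q'$. The last two terms of (11) change $D(q)$ by $o(1)$. Uniformly over $\mathcal Q_k$, we obtain

$$D(q)=\log A-b_S+e(q)+o(1),\qquad e(q)=\frac{m^2}2-\log r+D'(q).$$

Here $D'(q)=-\mathbb E\log\sum_i\pi_ie^{-X_i'}$, with weights $\pi_i\propto e^{\xi_i^2/2}$ summing to one. Jensen's inequality and Lemma 8 give $D'(q)\ge\max\{0,c\kappa'-C\}$. Since $|\mu|^2\le m^2+2\kappa'$,

$$e(q)\ge c(|\mu|^2+\kappa')-\log r-C.\tag{14}$$

Losses are nonnegative, and $\Pr(\text{not good})\log A\to0$. Hence

$$\mathbb E[e(q);\text{good}]+\lambda\,\mathrm{KL}(\bar q\|\gamma)\le V(P^\Delta)-\log A+b_S+o(1)\le C.\tag{15}$$

**Step 4: tightness.** Let $M=\max_k\inf_{q\in\mathcal Q_k}|\mu|$. By (13), every $q\in\bigcup_k\mathcal Q_k$ has $r\le|\mu|+M$. So (14) gives $e(q)\ge c|\mu|^2-\log(1+M)-C$.

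In one branch, every good observation has $|\mu|\ge M$. Thus (15) gives $cM^2-\log(1+M)\le C$, and $M$ is bounded. Consequently:

- $e(q)\ge-C$;
- $\Pr(e(q)>T,\ \text{good})\le C/T$;
- on $\{e\le T\}$, the quantities $|\mu|,\kappa',r,1/r$ are bounded in terms of $T$.

**Step 5: a common direction.** Take $q,\tilde q$ from different branches, both with $e\le T$. By (13), $u^\top\Sigma u=O(A^{-2})$. By Lemma 6, the eigenvalues of $\Sigma$ on $v_q^\perp$ are bounded below. Hence $u=\pm v_q+O(1/A)$, and likewise $u=\pm v_{\tilde q}+O(1/A)$.

Choose reference Gaussians with bounded $e$ in branches 1 and 2. Let $v$ be the thin direction of the first, and orient every $v_q$ so that $v_q\cdot v\ge0$. Comparing with the references shows that $v_q=v+O(1/A)$ whenever $e(q)\le T$.

For such $q$, the eigenvalues are also bounded above, so $v\cdot z$ has mean $m+o(1)$ and variance $o(1)$. For two such Gaussians from different branches, (13) gives

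$$|m-\tilde m|\ge r+\tilde r-o(1).\tag{16}$$

**Step 6: each Gaussian determines the decoder on a slab.** Let $q\in\mathcal Q_k$ have $e(q)\le T$, and fix $\theta<1$. The set $\{q'/\gamma<1/A\}$ has $q'$-measure at most $1/A$. By Lemma 6, it has $\gamma$-measure $o(1)$.

Outside this set, on the slab $|v_q\cdot z-m|\le\theta r$, we have $q/\gamma\ge A^{-1}e^{-\theta^2A^2/2}$. Therefore

$$\gamma\big(\{|v\cdot z-m|\le\theta r\}\setminus B_k\big)\le A^2e^{-(1-\theta^2)A^2/2}+o(1)\to0.\tag{17}$$

Replacing $v_q$ by $v$ cost only $o(1)$, by Step 5.

**Step 7: passing to the limit.** By Step 4, along a subsequence the law of $(m,r)$ among good observations of branch $k$ converges to a law $\Lambda_k$ on $\mathbb R\times(0,\infty)$. Let $\omega_k$ be its first marginal, and put

$$U_k=\bigcup_{(m,r)\in\operatorname{supp}\Lambda_k}(m-r,m+r).$$

Any neighborhood of a support point has positive limiting probability. For some fixed $T$, it therefore eventually contains the parameters of a $q\in\mathcal Q_k$ with $e(q)\le T$.

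So (16) shows that the $U_k$ are disjoint. Covering $U_k$ by finitely many intervals, up to small measure, and using (17) gives

$$\gamma(\{v\cdot z\in U_k\}\setminus B_k)\to0.\tag{18}$$

On $\operatorname{supp}\Lambda_k$ we have $r\le\rho_k(m)$. Also $e(q)\ge\max\{m^2/2-\log r,-C\}$, which is continuous and bounded below. By Step 5, the law of $v\cdot z$ under $\bar q$ converges to $\sum_kw_k\omega_k$.

Apply the portmanteau theorem to the first term of (15). Apply data processing and weak lower semicontinuity of KL to the second. Along the subsequence,

$$J_\lambda(U)\le\mathcal E(U,\omega)\le\liminf\big(V(P^\Delta)-\log A+b_S\big).$$

With (12), this shows that $U$ is a minimizer. Since we could have started from any subsequence, it proves (a). Equation (18) proves (b).

### D.3 Limit Points and Mixtures

Part (b) gives $\liminf\hat w_k\ge\gamma(U_k)$. Conversely, run D.1 with a minimizer $U$, and let its fixed parameters approach their limits slowly. The latent line outside $\bigcup_kU_k$ may be divided among the branches in any proportions. This realizes every vector in (c).

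Now let $\lambda>0$, and suppose $F=\mathbb R\setminus\bigcup_kU_k$ has positive measure. Fix a density point of $F$. For every $\delta>0$, it lies in arbitrarily short open intervals $I$ with endpoints in $F$ and $|I\setminus F|\le\delta|I|$.

Give all of $I$ to $U_1$. This leaves every $\rho_k$ unchanged outside $I$. It increases $Z_1$ by at least $(c-C\delta^{1+1/\lambda})|I|^{1+1/\lambda}$, and decreases each other $Z_k$ by at most $C(\delta|I|)^{1+1/\lambda}$. For small $\delta$ and $|I|$, it lowers $J_\lambda$. So $F$ is null at a minimizer, which completes (c).

Finally, let $S=1$ and $\lambda=0$. The loss of a mixture of $M$ Gaussians is the mean loss of its components, minus the mutual information between the component index and $z$. That information is at most $\log M$.

In D.1, replace $q$ by the uniform mixture of its translates by $iA^{-1/2}$, for $0\le i<M$. The translates obey the same asymptotic loss bound and become mutually singular. The optimal value for mixtures is therefore $V(P^\Delta)-\log M+o(1)$, and the decoders of D.1 attain it.

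Choosing a random component of any $o(1)$-optimal mixture encoder now gives an $o(1)$-optimal Gaussian encoder for the same decoder. Parts (b) and (c) follow. ∎

## Appendix E. Proofs of Corollary 4 and Theorem 5

**Corollary 4(a).** Fix $h=m_1-m_2>0$ in (3). The unique best choice is

$$m_1=(1-w)h,\quad m_2=-wh,\quad r_1=wh,\quad r_2=(1-w)h .$$

Up to a constant, the objective is then $w(1-w)h^2/2-\log h$. It is minimized at $h=1/\sqrt{w(1-w)}$. Up to reflection, the intervals are $((1-2w)h,h)$ and $(-h,(1-2w)h)$. Apply Theorem 3(c).

**Corollary 4(b).** Write the objective as $(1-w)E+we$. Here $E$ is the objective for two equally likely branches, and $e=m_3^2/2-\log r_3$.

The minimum $E^*$ is attained at the intervals $(-2,0)$ and $(0,2)$. Among intervals disjoint from these, $e$ has minimum $e^*$, attained exactly at $\pm(2,2\sqrt2)$. An optimal packing thus satisfies

$$(1-w)(E-E^*)+w(e-e^*)\le0,$$

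and in particular $e\le e^*$.

Feasibility gives $e\ge-\log(1+|m_1|)-C$ and $E\ge c(m_1^2+m_2^2)-C$. Hence $E\to E^*$ as $w\to0$, and the first two intervals converge, up to order, to $(-2,0)$ and $(0,2)$. The bound $e\le e^*$ then forces the third to converge to $\pm(2,2\sqrt2)$. Apply Theorem 3(c). ∎

For Theorem 5, let $U^0$ be a layout of consecutive intervals with $\gamma(U_k^0)=w_k$.

**Theorem 5(a).** Put $f=\Delta a_k$ on $U^0_k$. For branch $k$, draw $\zeta$ from $\gamma$ conditioned on $U_k^0$, and use $q=\mathcal N(\sqrt{1-s^2}\,\zeta,s^2)$. Then $\bar q=\gamma$ and $\mathbb E\kappa(q)=\log(1/s)$. A sample leaves its interval with probability $O(s)$.

Taking $s=\Delta^{-2}$ gives loss at most $2\log\Delta+C$. Every nearly optimal feasible solution therefore has $\mathbb E|y-f(z)|^2=O(\log\Delta)$, with $z\sim\gamma$. So $f(z)/\Delta$ converges in law to $\sum_kw_k\delta_{a_k}$.

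**Theorem 5(b).** Let $U$ be a minimizer and $\hat w_k=\gamma(U_k)$. Bounding the integrand of $Z_k$ by its maximum gives

$$J_\lambda(U)\ge\lambda\,\mathrm{KL}(w\|\hat w)+\min J_0 .$$

On the other hand, apply (9) to $U^0$, with $\omega_k$ equal to $\gamma$ conditioned on $U^0_k$. The penalty vanishes, so $\min J_\lambda$ is bounded above independently of $\lambda$.

**Theorem 5(c).** The case $\lambda=0$ follows from Corollary 4(a). For $\lambda>0$, put $F_k=\lambda\log Z_k$. A minimizer of $J_\lambda$ maximizes $\Psi=wF_1+(1-w)F_2$. Define

$$t_0=\big((1+\lambda)w\big)^{-1/2},\qquad c_\lambda=\lambda\log\int e^{-m^2/(2\lambda)}\gamma(dm).$$

The layout $U_1=(t_0,\infty)$, $U_2=(-\infty,t_0)$ has $F_1=-(1+\lambda)t_0^2/2+O(\log t_0)$ and $F_2=\log t_0+c_\lambda+o(1)$. Hence

$$\max\Psi\ge\log t_0+c_\lambda-\tfrac12-o(1)\to\infty.\tag{19}$$

Take a maximizer and let $t=\operatorname{dist}(0,U_1)$. After a reflection, $t\notin U_2$, so $\rho_2(m)\le|m-t|$. This gives $F_2\le\log(1+t)+C$. If $t\to\infty$, it gives $F_2\le\log t+c_\lambda+o(1)$.

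If $0\notin U_1$, then $\rho_1(m)\le|m|\,1\{|m|\ge t\}$, and so

$$F_1\le-(1+\lambda)t^2/2+C\log(2+t).$$

If $0\in U_1$, the same bounds with the branches exchanged give $\Psi\le C$, contrary to (19). So $0\notin U_1$, and (19) forces $t\to\infty$. With $u=t/t_0$, the bounds above give

$$\log u-\frac{u^2}2+\frac12+Cw\log(2+u)\ge-o(1).$$

Thus $u\to1$. By (19) and the bound on $F_2$, we also have $F_1\ge-(1+\lambda+o(1))t^2/2$.

Finally, $\gamma(U_1)\le2\Phi(-t)$ and $Z_1\le\gamma(U_1)(te^{-t^2/2})^{1/\lambda}$. Together these give $\log\gamma(U_1)=-(1+o(1))t_0^2/2$.

**Theorem 5(d).** It suffices to construct solutions that are $o(1)$-optimal for the ordinary ELBO and have vanishing penalty. Both the penalty and the excess loss at each $x$ are nonnegative, so Markov's inequality then gives the claim.

If $\lambda_2=0$, use the same solution at every $x$. Then $I(x;z)=0$.

If $\lambda_1=0$, divide the inputs into $d$ sets of equal probability. On the $i$th set, run D.1 in coordinate $i$. Then $q(z)/\gamma(z)=d^{-1}\sum_i\varphi(z_i)$, where $\varphi$ is the bounded one-dimensional density ratio from D.1. Therefore

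$$\mathrm{KL}(q(z)\|\gamma)\le\operatorname{Var}_\gamma(\varphi)/d\to0 .$$

Letting the fixed parameters of D.1 approach their limits slowly completes the proof. ∎
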